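# Partial Recovery in Online Linear Estimation with Adversarial Measurements Can Be Slow and Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Roy et al. showed that a two-timescale $\ell_1$ algorithm estimates the mean of a random vector at rate $n^{-1/2}$ despite adversarial workers, provided the sensing matrix satisfies a null-space condition. They also gave a relaxed condition under which batch $\ell_1$ minimization recovers part of the mean. We prove two limits on extending these results. Both concern a coordinate that batch $\ell_1$ minimization recovers exactly under every corruption. First, for an explicit $7\times3$ matrix and one adversary, the worst-case error is $O(n^{-1/2})$ with synchronous updates but $\Theta(n^{-1/4})$ with asynchronous ones. Second, no computable condition on the matrix characterizes partial recovery by the algorithm. Already for $1072\times59$ matrices and one adversary, it is undecidable whether the worst-case error is $O(n^{-1/2})$ or bounded away from zero.

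## 1. Introduction

In network tomography and distributed sensing, each worker sees one linear measurement of a random vector, and some workers may lie. The sensing matrix is usually dictated by the network, and it may lack the redundancy needed to protect every coordinate. One then wants to know which coordinates can still be trusted, and how quickly their estimates converge.

For full recovery the picture is simple. Ganesh, Reiffers-Masson and Thoppe [2] introduced a two-timescale sign algorithm. It converges exactly when the matrix satisfies the null-space condition that governs batch $\ell_1$ decoding [3]. Under this condition, Roy et al. [1] proved an $O(n^{-1/2})$ rate for both synchronous and asynchronous communication. They also proposed a weaker sufficient condition for recovering a projected component. We ask whether their rate extends to every component that the algorithm recovers, and whether their weaker condition can be improved to an exact one. Related work falls into three groups.

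The first concerns *one-shot corruption*. Halder et al. [4] identify the subspace that an arbitrary decoder can recover. They show that computing it is NP-hard, although a finite enumeration does it. Theorem 5.2 of [1] treats the $\ell_1$ decoder. Neither result covers an adversary that changes its reports while the algorithm runs.

The second concerns *iterative methods*. Karimireddy, He and Jaggi [5] show that attacks coupled across rounds can defeat robust aggregation rules. Sarkar and Aggarwal [6] find a one-quarter exponent for non-expansive two-timescale schemes. Theirs concerns fixed-point residuals and arises from the separation of timescales, whereas ours arises from asynchrony.

The third concerns *undecidability in control*. It is known for piecewise-constant vector fields [7], oblique reflection [8], multi-mode systems with obstacles [9], and switched linear systems [10]. These constructions use freedom that is unavailable here. Our honest workers perform steepest descent on one fixed convex function, and a lone adversary can push only along one fixed line.

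**Key contributions:** We answer both questions negatively. Theorem 2.1 gives a recovered coordinate whose asynchronous rate is exactly $n^{-1/4}$, while its synchronous rate remains $n^{-1/2}$. Theorem 2.2 shows that partial recovery by the algorithm is undecidable in a fixed dimension. Its proof builds a sensing matrix in which the adversary can bias the target only by exhibiting a solution to a Post correspondence problem. Both results rest on a finite-time comparison between the iterates and a differential inclusion (Theorem 3.1), which needs no null-space condition. Section 4 shows that undecidability persists when all rows have unit norm.

## 2. Setup and Main Results

**Goal and Setup:** A server wants the last coordinate $\mu(d)$ of $\mu=\mathbb EX$, where $X\in\mathbb R^d$. It knows a matrix $A\in\mathbb R^{N\times d}$ with rows $a_j^\top$. When polled, an honest worker $j$ returns a fresh independent sample of $a_j^\top X$. Workers in an unknown set $\mathcal A$, with $|\mathcal A|\le m$, return arbitrary values that may depend on the past. We normalize so that $|\mu(i)|\le1$ and $\operatorname{Var}X(i)\le1$ for all $i$, and we project onto $\mathcal X=[-2,2]^d$.

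**Algorithm:** Fix $x_0\in\mathcal X$ and $y_0=0$, and write $\hat\sigma_{n,j}=\operatorname{sign}(a_j^\top x_n-y_n(j))$. In the *asynchronous* mode, a uniformly random worker $i=i_{n+1}$ reports $Y_{n+1}(i)$, and

$$x_{n+1}=\Pi_{\mathcal X}(x_n-\alpha_n\hat\sigma_{n,i}a_i),\qquad y_{n+1}(j)=y_n(j)+\beta_n\big[NY_{n+1}(i)\mathbb 1\{j=i\}-y_n(j)\big].$$

In the *synchronous* mode, all workers report, and

$$x_{n+1}=\Pi_{\mathcal X}\Big(x_n-\alpha_n\sum_j\hat\sigma_{n,j}a_j\Big),\qquad y_{n+1}(j)=y_n(j)+\beta_n\big[Y_{n+1}(j)-y_n(j)\big].$$

As in [1, Theorem 2.1(3)], we take $\alpha_n=(n+1)^{-1/2}$ and $\beta_n=(n+1)^{-1}$. For a fixed $r\in(0,1)$, the output is the tail average

$$\tilde x_n=\frac{\sum_{l\in I_n}\alpha_lx_l}{\sum_{l\in I_n}\alpha_l},\qquad I_n=\{\lceil rn\rceil,\dots,n\}.$$

Let $\mathcal E_n$ be the supremum of $\mathbb E|\tilde x_n(d)-\mu(d)|$ over $x_0$, the law of $X$, the set $\mathcal A$, and the adversaries' strategy.

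Call $A$ *batch-exact* if, for every $\mu$ and every $m$-sparse $e$, each minimizer of $\|Ax-(A\mu+e)\|_1$ over $\mathbb R^d$ has $x(d)=\mu(d)$.

**Recap of results from [1]:** For $S\subseteq[N]$, put

$$\phi_S(x)=\sum_{j\notin S}|a_j^\top x|-\sum_{j\in S}|a_j^\top x|.$$

Condition $(\mathcal A_2)$ requires $\phi_S(x)>0$ whenever $x\ne0$ and $|S|=m$. It yields $\mathcal E_n=O(n^{-1/2})$ in both modes.

Call $S$ *dominated* if $\phi_S(x)\ge\eta|x(d)|$ for some $\eta>0$ and all $x$. Applied to the last coordinate, the relaxed condition $(\mathcal A_2')$ says that every $S$ with $|S|\le m$ is dominated. It implies batch-exactness, because

$$\|Ax-e\|_1\ge\|e\|_1+\phi_S(x)\quad\text{whenever }\operatorname{supp}(e)\subseteq S.\tag{1}$$

Domination forces $\phi_S\ge0$ everywhere. Thus $(\mathcal A_2')$ extends $(\mathcal A_2)$ only to cases of equality, which is a reason to look for a broader condition.

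**Main results:** The first result shows that the rate does not extend to all recovered coordinates.

**Theorem 2.1.** *Let $m=1$, and let $A$ have rows*

$$a_1^\top=(60,0,0),\qquad a_2^\top=a_3^\top=a_4^\top=(1,-4,-1),\qquad a_5^\top=a_6^\top=a_7^\top=(0,0,1).$$

*Then $A$ is batch-exact. In the synchronous mode, $\mathcal E_n=O(n^{-1/2})$. In the asynchronous mode, $\mathcal E_n=\Theta(n^{-1/4})$.*

The second shows that the recovered coordinates cannot be computed from the matrix.

**Theorem 2.2.** *Fix $m\ge1$, and let $d=59$ and $N=716m+356$. There is a computable sequence of matrices in $\mathbb Q^{N\times d}$ with the following properties.*

1. *Each matrix is batch-exact, and it keeps rank $d$ when any $2m$ rows are deleted.*
2. *Each matrix is either safe, meaning $\mathcal E_n=O(n^{-1/2})$ in both modes, or unsafe, meaning $\liminf_n\mathcal E_n>0$ in both modes.*
3. *The set of indices of the safe matrices is not recursively enumerable. In particular, no algorithm distinguishes the safe matrices from the unsafe ones.*

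**Remark 2.3 (On improving $(\mathcal A_2')$).** Consider any sufficient condition for partial recovery that can be verified by a finite computation, such as a search for a Lyapunov certificate. By Statement 3, it misses some matrix on which the algorithm attains the rate $n^{-1/2}$. For full recovery, finitely many linear programs decide the exact condition $(\mathcal A_2)$.

**Remark 2.4 (Scope).** These are limits of the algorithm in [1, 2]. In both constructions, a median over repeated rows estimates $\mu(d)$ at rate $n^{-1/2}$. The exponent $1/4$ refers to the stepsizes above. Our attacks need neither measurement noise nor access to the server's iterate.

## 3. Proof of Main Results

We first state a generic comparison bound, and then derive the two theorems from it. Its proof is deferred to Section 3.4. The positive constants $c$ and $C$ may depend on $A$ and $r$, but not on $n$, $x_0$, the law of $X$, or the adversaries' strategy.

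### 3.1. A Generic Comparison Bound

Put $\xi_n=x_n-\mu$ and $\mathcal B=\mathcal X-\mu$, so that $[-1,1]^d\subseteq\mathcal B\subseteq[-3,3]^d$. Let $\tau_n=\gamma\sum_{l<n}\alpha_l$, where $\gamma=1/N$ in the asynchronous mode and $\gamma=1$ in the synchronous mode. Let $\mathcal F_n$ be the history up to $(x_n,y_n)$, and let $\operatorname{Sign}$ be the subdifferential of $|\cdot|$.

We use a projected form of the differential inclusion in [2]. Given $\mathcal A$, a *trajectory* is an absolutely continuous path $p$ in $\mathcal B$, with measurable *multipliers* $\sigma_j(t)\in[-1,1]$, such that almost everywhere

$$-\dot p-\sum_j\sigma_ja_j\in\mathcal N_{\mathcal B}(p),\qquad\sigma_j\in\operatorname{Sign}(a_j^\top p)\quad(j\notin\mathcal A).$$

Here $\mathcal N_{\mathcal B}$ is the normal cone. We call $-\sigma_ja_j$ the *force* of row $j$, and the multipliers with $j\in\mathcal A$ the *controls*.

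At almost every time, each coordinate of $\dot p$ equals the total force on it, unless that coordinate is at an endpoint of its range, where its derivative is zero. Trajectories are therefore Lipschitz. Every starting point and every piecewise constant control determine a unique path $p$, since on each piece the inclusion is the subgradient flow of a closed convex function [11, Theorem 3.1].

We link trajectories to the algorithm in two ways.

- A *shadow* uses the controls $\sigma_j=\hat\sigma_{n,j}$ on $[\tau_n,\tau_{n+1})$. It starts either from $0$ at time $0$, or from $\xi_{n_0}$ at time $\tau_{n_0}$. Only finitely many shadows can occur over a finite horizon, so measurability is automatic.
- A deterministic trajectory is *played back* if $X\equiv0$ and each $j\in\mathcal A$, when polled at iteration $n$, sends the value that makes $y_{n+1}(j)=a_j^\top p(\tau_{n+1})$. The worker can compute this value from $n$ and its own past messages.

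For $j\notin\mathcal A$ and $t\in[\tau_n,\tau_{n+1})$, define

$$\Delta_{n,j}(t)=\big[|a_j^\top\xi_n|-\sigma_j(t)\,a_j^\top\xi_n\big]+\big[|a_j^\top p(t)|-\hat\sigma_{n,j}\,a_j^\top p(t)\big].$$

Both brackets are nonnegative.

**Theorem 3.1.** *Let $p$ be a trajectory for which each $p(\tau_{n+1})$ is $\mathcal F_n$-measurable, and let $D_n=\frac12\mathbb E\|\xi_n-p(\tau_n)\|^2$. Then*

$$D_{n+1}\le D_n-\mathbb E\int_{\tau_n}^{\tau_{n+1}}\Big[\sum_{j\notin\mathcal A}\Delta_{n,j}+\sum_{j\in\mathcal A}(\hat\sigma_{n,j}-\sigma_j)\,a_j^\top(\xi_n-p)\Big]dt+C\alpha_n^2.\tag{2}$$

*If $p$ is a shadow or is played back, then (2) holds without the sum over $\mathcal A$.*

Both $D_n$ and $\sum_{l\in I_n}\alpha_l^2$ are bounded. Hence a shadow from the origin, or a trajectory that is played back, satisfies

$$\sum_{l\in I_n}\mathbb E\int_{\tau_l}^{\tau_{l+1}}\sum_{j\notin\mathcal A}\Delta_{l,j}\,dt\le C.\tag{3}$$

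**Lemma 3.2.** *Fix $\mathcal A$ and either mode, and let $\mathbf e_d$ be the last unit vector.*

(a) *If $\mathcal A$ is dominated, then $\mathbb E|\tilde x_n(d)-\mu(d)|\le Cn^{-1/2}$.*

(b) *Let $J$ be a set of honest workers whose rows have $\mathbf e_d$ in their span. Suppose that, for every piecewise constant control, the trajectory from the origin admits multipliers with $|\sigma_j|\le\frac12$ for $j\in J$. Then the bound in (a) holds.*

(c) *If every trajectory has $\mathbf e_d^\top p=0$ once it has run for time $2$, then $\mathbb E\,\xi_n(d)^2\le Cn^{-1/2}$.*

(d) *Suppose the honest rows span $\mathbb R^d$. Let $p$ be a periodic trajectory that spends an interval of each period at the origin with all multipliers zero. If $p$ is played back, then $\tilde x_n$ converges in $L^1$ to the time average of $p$.*

In particular, part (a) confirms the rate $n^{-1/2}$ under $(\mathcal A_2')$.

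### 3.2. Proof of Theorem 2.1

Write the coordinates of $p$ as $(z,g,\theta)$ and those of $\xi_n$ as $(z_n,g_n,\theta_n)$.

The rows $a_1,a_2,a_5$ form a basis, so every $S\ne\{1\}$ with $|S|\le1$ is dominated. Such sets are covered by (1) and Lemma 3.2(a). If only the first measurement is corrupted, the batch loss can be made zero, and zero loss forces $x(3)=\mu(3)$. Thus $A$ is batch-exact, and it remains to study $\mathcal A=\{1\}$.

**Asynchronous upper bound.** Consider a trajectory at a time when $\theta>0$, and let $\bar\sigma$ be the mean of $\sigma_2,\sigma_3,\sigma_4$. Then, almost everywhere,

$$\dot\theta\le3(\bar\sigma-1)\le0,\qquad\dot g\ge12\bar\sigma.$$

The second bound also holds at the upper endpoint for $g$. There $a_2^\top p\le3-4<0$, so $\bar\sigma=-1$, while $\dot g=0$.

Hence $4\theta-g$ decreases at rate at least $12$ while $\theta>0$. It lies in $[-3,15]$ during that time. So $\theta$ reaches zero within time $2$, and it cannot become positive again. The case $\theta<0$ is symmetric. Lemma 3.2(c) now gives

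$$\mathbb E\theta_n^2\le Cn^{-1/2},\tag{4}$$

and therefore $\mathcal E_n=O(n^{-1/4})$.

**Asynchronous lower bound.** The adversary will keep $a_2^\top\xi_n$ positive for a constant fraction of the time. Workers 2–4 then push $\theta_n$ up as often as workers 5–7 push it down, so that it performs a random walk.

Let $T=1/100$. Play back the trajectory of period $6T$ that starts at the origin, has $\theta\equiv0$, and moves as follows.

| Time | $\dot z$ | $\dot g$ | $\sigma_1$ | $\sigma_2=\dots=\sigma_7$ |
|---|---|---|---|---|
| $[0,T]$ | $54$ | $12$ | $-19/20$ | $1$ |
| $[T,2T]$ | $42$ | $12$ | $-3/4$ | $1$ |
| $[2T,6T]$ | $-24$ | $-6$ | $17/40$ | $-1/2$ |

These multipliers are admissible, since $a_2^\top p>0$ on $(0,2T)$ and $a_2^\top p=0$ on $[2T,6T]$. The path stays in $(-1,1)^3$.

Call $l$ *good* if $[\tau_l,\tau_{l+1}]\subseteq[T/2,3T/2]+6T\mathbb Z$. On such intervals $a_2^\top p\ge3T$. The honest entries of $y_l$ are zero, so $\Delta_{l,2}\ge3T\,\mathbb 1\{a_2^\top\xi_l\le0\}$ for good $l$. Also $\Delta_{l,5}\ge\frac12\theta_l^-$ for every $l$, because $\sigma_5\ge-\frac12$.

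Let $\chi_l$ be the indicator of $\{a_2^\top\xi_l\le0\}\cup\{\theta_l\ge1\}$. From (3), (4) and Markov's inequality,

$$\sum_{l\in I_n}\mathbb E\theta_l^-\le C\sqrt n,\qquad\sum_{l\in I_n,\ l\text{ good}}\alpha_l\,\mathbb E\chi_l\le C.\tag{5}$$

Put $\zeta_l=1$ if $i_{l+1}\in\{2,3,4\}$, $\zeta_l=-1$ if $i_{l+1}\in\{5,6,7\}$, and $\zeta_l=0$ otherwise. When $\chi_l=0$, the projection does not lower the third coordinate. Hence, in all cases,

$$\theta_{l+1}\ge\theta_l+\alpha_l\zeta_l-2\alpha_l\chi_l.$$

Take $n$ large and $K=\lfloor T\sqrt{rn}\rfloor$. Let $I'$ be the set of $l\in I_n$ with $l-K\in I_n$ and $\tau_l\in[T,3T/2]+6T\mathbb Z$. The times $\tau_l$, $l\in I_n$, have spacing of order $n^{-1/2}$, so $|I'|\ge cn$. For $l\in I'$ we have $\tau_l-\tau_{l-K}\le T/7$, so $l-K,\dots,l-1$ are all good. Moreover,

$$\theta_l^+\ge Z_l^+-\theta_{l-K}^--2\sum_{i=l-K}^{l-1}\alpha_i\chi_i,\qquad Z_l=\sum_{i=l-K}^{l-1}\alpha_i\zeta_i.$$

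The variable $Z_l$ is a sum of independent symmetric terms, with $\mathbb EZ_l^2\ge cn^{-1/2}$ and $\mathbb EZ_l^4\le C(\mathbb EZ_l^2)^2$. Hölder's inequality gives $\mathbb EZ_l^+\ge cn^{-1/4}$. Summing over $I'$ and using (5), we get

$$\sum_{l\in I_n}\mathbb E\theta_l^+\ge cn^{3/4}-C\sqrt n-CK.$$

All weights in the tail average are of order $1/n$. Using (5) once more,

$$\mathbb E\tilde x_n(3)\ge cn^{-1/4}-Cn^{-1/2}.$$

Since $\mu=0$, this proves the lower bound.

**Synchronous upper bound.** Let $\varepsilon$ be the maximum of $|y_l(j)-a_j^\top\mu|$ over $j\ge2$ and $n/2\le l\le n$. Doob's inequality gives $\mathbb E\varepsilon^2\le C/n$. Assume $\varepsilon\le\frac12$, and take $n$ so large that $\alpha_l\le1/200$ in this range.

Consider a step with $\theta_l>\varepsilon$, and let $\bar\sigma$ be the mean of $\hat\sigma_{l,2},\hat\sigma_{l,3},\hat\sigma_{l,4}$. Before projection, $\theta_l$ changes by $3\alpha_l(\bar\sigma-1)\le0$ and $g_l$ changes by $12\alpha_l\bar\sigma$. The projection does not raise the third coordinate, which stays above $-1$. Nor does it lower the second: either $g_l<0.9$, or $a_2^\top\xi_l<-0.6$ and $\bar\sigma=-1$. Thus $4\theta_l-g_l$ falls by at least $12\alpha_l$.

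For large $n$, it follows that $\theta_l\le\varepsilon$ for some $l\in[n/2,n]$. After that, $\theta_l$ can increase only from values at most $\varepsilon$, and by at most $6\alpha_l$. Together with the symmetric argument, this gives $|\theta_n|\le\varepsilon+Cn^{-1/2}$. Since $\mathbb P(\varepsilon>\frac12)\le C/n$, we obtain $\mathbb E|\theta_n|\le Cn^{-1/2}$. Averaging over $I_n$ finishes the proof. ∎

### 3.3. Proof of Theorem 2.2

We reduce Post's problem to a question about matrix products. We then encode that question in a descent system, and finally realize the system by a sensing matrix.

#### Matrix products

An *instance* consists of invertible matrices $M_1,\dots,M_7\in\mathbb Q^{7\times7}$ and a nonzero $q\in\mathbb Q^7$. Define the open cone

$$\mathcal O=\{u:\ q^\top Mu>0\text{ for some product }M\text{ of }M_1,\dots,M_7\},$$

where repetitions and the empty product are allowed. Call the instance *solvable* if $\mathcal O$ contains a vector $u\ge0$. The next lemma adapts a classical encoding [13, 14].

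**Lemma 3.3.** *The set of unsolvable instances is not recursively enumerable.*

*Proof.* Given seven pairs of words over $\{1,2\}$, it is undecidable whether some nonempty sequence of pairs has equal concatenations [12]. The problem stays undecidable when the first pair is prescribed, since one can try all seven choices.

Read the two concatenations as base-3 integers $U$ and $V$, and put $\Phi=(U^2,UV,V^2,U,V,1)$. Appending pair $i$ is an invertible affine map of $(U,V)$. It therefore multiplies $\Phi$ by an invertible matrix $T_i$. The linear function $q_0^\top\Phi=1-2(U-V)^2$ is positive exactly when the words agree. Let $\Phi_0$ correspond to the prescribed first pair.

Set $R=\max_i\|T_i\|_\infty$, using the operator norm. Let $M_i=\operatorname{diag}(T_i,R)$ and $q=(q_0,-\|q_0\|_1)$. The vectors

$$(\Phi_0,0),\quad(0,1),\quad(\mathbf e_1,1),\ \dots,\ (\mathbf e_5,1)$$

form a basis. Each of the last six satisfies $q^\top Mu\le0$ for every product $M$. Written in this basis, the instance is thus solvable exactly when the Post problem is. So solvability is undecidable. Since the solvable instances can be enumerated, the unsolvable ones cannot. ∎

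Multiplying each $M_i$ by a positive rational, we may assume $\|M_i^{-1}\|_\infty\le1$. Let $L\ge1$ be a rational bound on the absolute entries of $q$ and of all the $M_i$. Let $\Gamma(u)$ be the $\ell_\infty$-distance from $u$ to $\mathcal O$. This function is 1-Lipschitz, and $M_i^{-1}\mathcal O\subseteq\mathcal O$ gives

$$\Gamma(M_iu)\ge\Gamma(u).\tag{6}$$

For an unsolvable instance we also have $\Gamma(u)\ge\min_iu(i)$.

#### A descent system

Let $v=(u,g,u',g',\theta)\in\mathbb R^{17}$, where $u,u'\in\mathbb R^7$. The vectors $u$ and $u'$ will be freely writable, but writing lowers the scalars $g$ and $g'$. These scalars can become positive only through correct computation steps.

We define *groups* of linear forms in $v$, and identify each form with its coefficient vector. Below, $i$ ranges over $1,\dots,7$ and both signs are taken.

| Name | Number of groups | Forms in the group |
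|---|---|---|
| Write | 28 | a single form $g\pm u(i)$ or $g'\pm u'(i)$ |
| Clear | 2 | $\{-g,\,0\}$ or $\{-g',\,0\}$ |
| Start | 1 | $-g$, and all $g-u(i)$ |
| Multiply | 7, one per $M\in\{M_1,\dots,M_7\}$ | $(L+1)g-g'$, and all $Lg+g'\pm(u'-Mu)(i)$ |
| Copy | 1 | $(L+1)g'-g$, and all $Lg'+g\pm(u-u')(i)$ |
| Accept | 1 | $Lg-\theta,\quad0,\quad Lg-q^\top u$ |

Call these groups $G_1,\dots,G_{40}$, and call the first form listed in a group its *head*. One further group $G_0$ consists of all the Write forms together with $-g,-g',\theta,-\theta$.

A form is *maximal* at $v$ if it attains the largest value in its group. A *descent path* is a Lipschitz path from $0$ whose velocity is, almost everywhere, minus a nonnegative combination of maximal forms. A *stroke* is a segment $t\mapsto v-t\varphi$ along which $\varphi$ stays maximal in one of $G_1,\dots,G_{40}$.

**Lemma 3.4.** *If the instance is unsolvable, then $\theta\equiv0$ on every descent path. If it is solvable, then finitely many strokes, all with $\theta=0$, lead from $0$ to a point where the head of Accept is strictly maximal.*

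*Proof.* Suppose first that the instance is unsolvable. Put $\psi=g-\Gamma(u)$ and $\psi'=g'-\Gamma(u')$. We claim that both stay nonpositive.

Almost everywhere, $\dot\psi\le\dot g+\|\dot u\|_\infty$. A form therefore cannot raise $\psi$ if its coefficient on $g$ is at least each of its absolute coefficients on $u$. The only forms failing this test are $-g$ and the head of Copy. Likewise, only $-g'$ and the heads of Multiply can raise $\psi'$.

Suppose $\psi>0$ and $\psi\ge\psi'$, so that $g>\Gamma(u)\ge0$. Then $-g$ is not maximal in Clear or in $G_0$. It is not maximal in Start either, as that would require $2g\le\min_iu(i)\le\Gamma(u)$. If the head of Copy were maximal, then

$$2g\le g'-\|u-u'\|_\infty\le\psi'+\Gamma(u)\le g,$$

which is impossible. Hence $\dot\psi\le0$.

Suppose instead that $\psi'>0$ and $\psi'\ge\psi$. Again $-g'$ is not maximal. If a head of Multiply were maximal, (6) would give

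$$2g'\le g-\|u'-Mu\|_\infty\le\psi+\Gamma(u')\le g',$$

which is impossible. Hence $\dot\psi'\le0$. So $\max\{\psi,\psi',0\}$ is nonincreasing. It starts at zero, and the claim follows.

Only the form $\theta\in G_0$ can lower $\theta$, and it is not maximal when $\theta<0$. When $\theta>0$, only the head of Accept can raise $\theta$. Its maximality would give $Lg\ge\theta>0$ and $q^\top u\ge\theta>0$. The second inequality puts $u$ in $\mathcal O$, so $g\le\Gamma(u)=0$, contradicting the first. Thus $\theta\equiv0$.

Now suppose the instance is solvable. Since $\mathcal O$ is open, it contains some $u_0$ with positive entries. Write strokes can set $u$ to any value, and moving one coordinate back and forth makes $g\le0$. A Clear stroke then sets $g=0$. We call this *loading* $u$. It leaves $u'$ and $g'$ unchanged, and $u'$ can be loaded in the same way.

Load $u=u_0$. The head of Start is now strictly maximal, so a short stroke makes $g>0$. Whenever $g>0$, we can replace $u$ by $Mu$, for any $M\in\{M_1,\dots,M_7\}$, as follows.

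1. Load $u'=Mu$. The head of the corresponding Multiply group is strictly maximal, and a short stroke makes $g'>0$.
2. Load $u=u'$. The head of Copy is strictly maximal, and a short stroke makes $g>0$.

Repeating this along a product that witnesses $u_0\in\mathcal O$, we reach $g>0$, $q^\top u>0$ and $\theta=0$. There the head of Accept is strictly maximal. ∎

#### The sensing matrix

Scale each of $G_1,\dots,G_{40}$ by a positive rational so that its forms satisfy $\|\varphi\|_1\le\frac12$. This changes neither descent paths nor strokes. Let $-\rho<0$ be the resulting coefficient of $\theta$ in the head of Accept.

Introduce one variable $h_k$ for each group $G_k$, $1\le k\le40$, and put $w=(h,v)\in\mathbb R^{57}$. Let $\mathcal P$ be the polytope

$$\varphi(v)\le1\ \ (\varphi\in G_0),\qquad\varphi(v)+h_k\le1\ \ (\varphi\in G_k),\qquad-h_k\le1.$$

Write these $235$ inequalities as $b^\top w\le1$, $b\in\mathcal W$. The inequalities from $G_0$ alone give $\|v\|_\infty\le2$, and hence $|\varphi(v)|\le1$ for $\varphi\in G_k$, $k\ge1$. So $\mathcal P\subseteq[-2,2]^{57}$, and $\|w\|\le16$ on $\mathcal P$.

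Because $\mathcal P$ is bounded, the vectors $b$ positively span $\mathbb R^{57}$. Linear programming therefore gives rationals $\omega_b\ge200$ with $\sum_b\omega_bb=0$. Put

$$\Omega=\sum_b\omega_b,\qquad\Lambda=1+\Omega+\sum_{k=1}^{40}(20k+5),\qquad\epsilon=\frac1{2\Lambda}<10^{-4}.$$

We use coordinates $(z,\nu,w)\in\mathbb R^{59}$, whose last entry is $\theta$. Abbreviate

$$s=\epsilon\nu,\qquad z_k^-=10ks+h_k,\qquad z_k^+=(10k+5)s-h_k.$$

The rows of $A$ are the following linear forms.

| Name | Form |
|---|---|
| Walls | $\omega_b(b^\top w-s)$, for $b\in\mathcal W$ |
| Gates | $z-z_k^-$ and $z-z_k^+$, for $1\le k\le40$ |
| Springs | $h_k$, for $1\le k\le40$ |
| Lifter | $\Lambda(z-s)$ |
| Anchor | $\rho\theta/4$ |
| Lever | $2\Lambda z$ |

The lever appears $2m-1$ times. Each of the other $357$ forms is divided by $2m+1$ and appears $2m+1$ times. So $N=716m+356$. When all copies of a form are honest, we treat them as one row with the averaged multiplier.

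The roles are as follows. An adversary holding $m$ levers controls $z$. Placing $z$ between $z_k^-$ and $z_k^+$ raises $h_k$. The walls keep $w$ inside $s\mathcal P$, so raising $h_k$ eventually pushes $v$ along a maximal form of $G_k$.

We record three properties. Let $W(w,s)=\sum_b\omega_b|b^\top w-s|$.

**(P1)** *We have $W=\Omega|s|$ on $s\mathcal P$, and $W(w,s)\ge\Omega|s|+25\operatorname{dist}(w,s\mathcal P)$ everywhere. The absolute values of the remaining rows have a sum that is $19$-Lipschitz in $w$.*

By evenness, assume $s\ge0$. Since $\sum_b\omega_bb=0$, we have $W=\Omega s+2\sum_b\omega_b(b^\top w-s)^+$. If $s'=\max_bb^\top w$ exceeds $s$, then $(s/s')w\in s\mathcal P$ lies within $16(s'-s)$ of $w$, while $W-\Omega s\ge400(s'-s)$. The last claim holds because $40\cdot3^2+1=19^2$.

**(P2)** *The walls exert the force $-\sum_b\lambda_bb$ on $w$, where $\lambda_b=\omega_b(1+\sigma_b)\ge0$. We have $\lambda_b=0$ if $b^\top w<s$, and any $\lambda_b\in[0,1]$ is admissible if $b^\top w=s$.*

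This also follows from $\sum_b\omega_bb=0$.

**(P3)** *Along any trajectory, $|\dot s|\le\epsilon$. If $z>s$ and $\nu$ is not at an endpoint of its range, then $\dot s>0$.*

Indeed, the absolute coefficients of $s$ sum to $2\Lambda-1$, and the lifter contributes $\Lambda$ of this.

#### Proof of Statement 1

The walls and the lifter span $\mathbb R^{59}$. Each appears $2m+1$ times, which gives the rank claim.

Suppose $|S|\le m$ and $S$ does not consist of $m$ levers. Then a strict majority of the copies of every form lies outside $S$, so $S$ is dominated. By (1) and Lemma 3.2(a), such sets cause neither a batch error nor a slow rate. **From now on, the corrupted rows are $m$ levers.**

Let $(z,\nu,w)$ be the error of a batch minimizer. For these $z$ and $\nu$, the vector $w$ minimizes the sum of the non-lever terms. That sum is even, so we may assume $s\ge0$. By (P1), $w\in s\mathcal P$. If $s=0$, then $w=0$ and we are done. So let $s>0$.

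On $s\mathcal P$, the wall terms have a constant sum. So do the two gate terms for $k$, unless $z\in[(10k-2)s,(10k+7)s]$. These intervals are disjoint. Setting any $h_k$ to zero keeps $w$ in $s\mathcal P$. The springs therefore force all but at most one $h_k$ to vanish.

If the variable $h_k$ of Accept vanishes, then setting $\theta=0$ keeps $w$ in $s\mathcal P$. Otherwise all the other $h_k$ vanish. In that case setting $v=0$ keeps $w$ in $s\mathcal P$, because Accept contains the zero form. Either change removes the anchor term and leaves the rest of the objective unchanged. Hence the minimizer has $\theta=0$.

#### Unsolvable instances give safe matrices

Delete the anchor, and consider any trajectory from the origin. We first show that $\delta=\operatorname{dist}(w,s\mathcal P)$ remains zero.

Suppose $\delta>0$ at a time of differentiability, and let $\bar w\in s\mathcal P$ be the nearest point to $w$. Then

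$$\dot\delta\le\dot w^\top(w-\bar w)/\delta+16|\dot s|.$$

By convexity and (P1), the walls contribute at most $-25$ to the first term, and the other rows at most $19$. The normal cone contributes at most $0$, since $\|\bar w\|_\infty\le6\epsilon<1$. With (P3), this gives $\dot\delta<0$. Hence $\delta\equiv0$. In particular, no coordinate of $w$ reaches an endpoint of its range.

Consider a maximal time interval on which $s>0$. At its start, $s=0$ and so $w=0$. Only the walls act on $v$. By (P2), a wall acts only when it is tight. Its form is then maximal in its group, because $w\in s\mathcal P$. Thus $v$ is a descent path on this interval. Symmetrically, $-v$ is a descent path on each maximal interval where $s<0$.

Lemma 3.4 gives $\theta\equiv0$. The path is therefore also a trajectory of the full matrix $A$, with anchor multipliers zero. Lemma 3.2(b), with $J$ the set of anchors, gives $\mathcal E_n=O(n^{-1/2})$.

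#### Solvable instances give unsafe matrices

We construct a loop through the origin on which $\theta\ge0$ and $\theta\not\equiv0$. For now we ignore the box $\mathcal B$. Unless stated otherwise, every $\lambda_b$ is zero, and a spring or anchor at zero has multiplier zero.

When $z>0$, the $m$ adversarial and $m-1$ honest levers can together exert any force in $[-2\Lambda,2\Lambda]$. The other forces on $z$ total at most $\Lambda+80$. We may therefore prescribe $z>0$ freely, at speeds up to $4000$.

When $s>0$ and $w\in s\mathcal P$, we have

$$2s<z_1^-<z_1^+<z_2^-<\dots<z_{40}^+\le407s.$$

The gates exert force $2$ on $h_k$ when $z\in(z_k^-,z_k^+)$, and force $0$ when $z\notin[z_k^-,z_k^+]$. Either value is admissible at $z=z_k^-$. Counting the spring, $h_k\ge0$ rises at unit speed under the first force. Under the second, it falls at unit speed until it reaches zero.

*Starting.* Move from the origin with $z=2s$ and $w=0$. By (P3), $s$ increases, and it keeps increasing as long as $z\ge2s$. End this phase at some value $s_0>0$. Scale the strokes of Lemma 3.4 so that $\|v\|_\infty<s_0/4$ along them. Then the walls from $G_0$ are slack, and $|\varphi(v)|<s/8$ for all forms in $G_1,\dots,G_{40}$.

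*Performing a stroke.* Suppose $z=2s$ and $h=0$, and the next stroke uses $\varphi\in G_k$.

1. Raise $z$ at speed $4000$ until $z=z_k^-$.
2. Keep $z=z_k^-$, with gate force $2$ on $h_k$. Then $h_k$ rises until $\varphi(v)+h_k=s$. No wall of $G_k$ is violated, since $\varphi$ is maximal.
3. Give this wall the coefficient $\lambda$, so that $\dot v=-\lambda\varphi$ and $\dot h_k=1-\lambda$. The wall stays tight if
$$1-\lambda-\lambda\|\varphi\|^2=\dot s.\tag{7}$$
Here $\dot s\in(0,\epsilon]$ is affine in $\lambda$. The left side exceeds $\dot s$ at $\lambda=\frac12$ and is negative at $\lambda=1$. So (7) has a solution in $[\frac12,1]$. Continue, still with $z=z_k^-$, until the stroke is complete.
4. Lower $z$ at speed $4000$ until $z=2s$. Keep $z=2s$ until $h=0$.

The thresholds $z_j^\pm$ move at speed less than $2$, so $z$ crosses each at most once in each of Steps 1 and 4. Each of these two steps lasts at most $407s/4000<s/9$. A variable $h_j$ with $j\ne k$ rises only during them, so it stays below $s/4$ and its walls remain slack. Thus $w$ stays in $s\mathcal P$, and $v$ moves only in Step 3.

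*Raising $\theta$.* After the last stroke, the head $\varphi$ of Accept is strictly maximal. Carry out Steps 1–3 for it, with anchor multiplier $1$ in Step 3. This adds $\rho^2/4$ to the left side of (7). Since $\rho\le\|\varphi\|$, there is still a solution $\lambda\in[\frac12,1]$. Then $\dot\theta=\lambda\rho-\rho/4>0$. Stop after a short time, with $\theta>0$ and $\varphi$ still maximal.

*Returning.* Now let all multipliers obey the honest rule. The path follows the subgradient flow of the norm $\|Ap\|_1$. It reaches the origin in finite time, because

$$\tfrac{d}{dt}\tfrac12\|p\|^2=-\|Ap\|_1\le-c\|p\|.$$

During the return, $z$ stays nonnegative, since the levers outweigh all other forces on it. Hence $s$ stays nonnegative by (P3). The only wall that can lower $\theta$ is $\theta\le s$, and it is slack when $\theta<0\le s$. The anchor also cannot lower a negative $\theta$. So $\theta\ge0$ throughout.

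For any $\kappa>0$, the path $t\mapsto\kappa p(t/\kappa)$ satisfies the same equations. Choose $\kappa$ so that the loop lies in $(-1,1)^d$. Append one unit of time at the origin with all multipliers zero, and repeat periodically. By Lemma 3.2(d), playing this trajectory back makes $\tilde x_n(d)$ converge to a positive constant, although $\mu=0$. Hence $A$ is unsafe.

The matrix $A$ is computable from the instance, and it is safe exactly when the instance is unsolvable. Enumerating all instances and applying Lemma 3.3 proves Statements 2 and 3. ∎

### 3.4. Proof of the Comparison Bound

*Proof of Theorem 3.1.* Write $p_n=p(\tau_n)$. The point $p_{n+1}$ lies in $\mathcal B$ and is $\mathcal F_n$-measurable. Non-expansiveness of the projection gives

$$\tfrac12\mathbb E\big[\|\xi_{n+1}-p_{n+1}\|^2\mid\mathcal F_n\big]\le\tfrac12\|\xi_n-p_{n+1}\|^2-\gamma\alpha_n\sum_j\hat\sigma_{n,j}a_j^\top(\xi_n-p_{n+1})+C\alpha_n^2.$$

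Since $\xi_n\in\mathcal B$, the definition of a trajectory gives

$$\tfrac{d}{dt}\tfrac12\|\xi_n-p\|^2\le\sum_j\sigma_ja_j^\top(\xi_n-p).$$

Integrate this over $[\tau_n,\tau_{n+1}]$, and use $\|p(t)-p_{n+1}\|\le C\alpha_n$ there. Combining the two bounds yields

$$D_{n+1}\le D_n-\mathbb E\int_{\tau_n}^{\tau_{n+1}}\sum_j(\hat\sigma_{n,j}-\sigma_j)\,a_j^\top(\xi_n-p)\,dt+C\alpha_n^2.\tag{8}$$

As in [1, 2], we handle the estimation error through the scalar inequality

$$u\operatorname{sign}(u-u')\ge|u|-2|u'|.\tag{9}$$

For honest $j$, we have $\sigma_ja_j^\top p=|a_j^\top p|$. By (9), the $j$-th summand in (8) is at least $\Delta_{n,j}-2|y_n(j)-a_j^\top\mu|$. For $n\ge1$, $y_n(j)$ averages $n$ independent variables with mean $a_j^\top\mu$ and bounded variance. So $\mathbb E|y_n(j)-a_j^\top\mu|\le C\alpha_n$, and this is also true for $n=0$. This proves (2).

For a shadow, the adversarial summands vanish. Under playback, (9) shows that the summand for $j\in\mathcal A$ is at least $-2|y_n(j)-a_j^\top p(t)|$. Let $n\ge1$, and let $l\le n$ be the last index at which worker $j$ set $y_l(j)$, with $l=0$ if there is none. Then

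$$y_n(j)=\frac ln\,a_j^\top p_l,\qquad\tau_n-\tau_l\le\frac{2(n-l)}{\sqrt n},\qquad\mathbb E(n-l)\le N.$$

Since $p$ is bounded and Lipschitz, $\mathbb E|y_n(j)-a_j^\top p(t)|\le C\alpha_n$ on $[\tau_n,\tau_{n+1}]$. For $n=0$ this is immediate. The adversarial summands are thus absorbed into $C\alpha_n^2$. ∎

*Proof of Lemma 3.2.* (a) Use (2) with $p\equiv0$ and all multipliers zero, which is the argument of [1]. The integrand is at least $\phi_{\mathcal A}(\xi_n)\ge\eta|\xi_n(d)|$. Summing gives $\sum_{l\in I_n}\alpha_l\mathbb E|\xi_l(d)|\le C$. Now divide by $\sum_{l\in I_n}\alpha_l\ge c\sqrt n$.

(b) For the shadow from the origin,

$$\sum_{j\in J}\Delta_{l,j}\ge\tfrac12\sum_{j\in J}|a_j^\top\xi_l|\ge c|\xi_l(d)|.$$

Apply (3), and finish as in (a).

(c) For large $n$, start a shadow from $\xi_{n_0}$, where $n_0=n-\lceil2\sqrt n/\gamma\rceil$. Then $\tau_n-\tau_{n_0}\ge2$, so $\mathbf e_d^\top p(\tau_n)=0$. Since $D_{n_0}=0$, Theorem 3.1 gives

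$$\mathbb E\,\xi_n(d)^2\le2D_n\le C\sum_{l=n_0}^{n-1}\alpha_l^2\le Cn^{-1/2}.$$

(d) At every step, $D_{n+1}\le D_n+C\alpha_n^2$. When $[\tau_n,\tau_{n+1}]$ lies in a resting interval,

$$\sum_{j\notin\mathcal A}\Delta_{n,j}=\sum_{j\notin\mathcal A}|a_j^\top\xi_n|\ge c\|\xi_n\|^2,$$

because the honest rows span $\mathbb R^d$ and $\xi_n$ is bounded. At such steps, $D_{n+1}\le(1-c\alpha_n)D_n+C\alpha_n^2$. Each sufficiently late period therefore multiplies $D_n$ by at most a fixed factor below $1$, and adds a term that tends to zero. Hence $D_n\to0$.

Finally, the tail average of the points $p(\tau_l)$ is a normalized Riemann sum whose mesh tends to zero and whose range covers a growing number of periods. It converges to the time average of $p$. ∎

## 4. Beyond Unequal Row Norms

The lever is much longer than most other rows. Requiring normalized measurements does not remove the obstruction.

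**Theorem 4.1.** *Theorem 2.2 also holds with $d=63$, with $9(716m+356)$ rows, and with every row of unit Euclidean norm.*

*Proof.* Each of the $N$ rows built in Section 3.3 has norm at most $2\Lambda$, with equality for the levers. Insert four new coordinates $\zeta(1),\dots,\zeta(4)$, keeping $\theta$ last. Every nonnegative rational is a sum of four rational squares. We can therefore extend each row to have norm $2\Lambda$, treating all copies of a row alike. Add $2N$ copies of each form $2\Lambda\zeta(i)$.

The rank property persists. Every set of at most $m$ rows, other than a set of $m$ levers, is still dominated. So suppose again that $m$ levers are corrupted.

In the batch problem, setting $\zeta=0$ saves $4\Lambda N\|\zeta\|_1$ on the new rows and costs at most $2\Lambda N\|\zeta\|_1$ on the old ones. Every minimizer thus has $\zeta=0$, and batch-exactness follows as before.

Every old trajectory extends to a new one with $\zeta\equiv0$. Indeed, the old rows exert a force of at most $2\Lambda N$ on $\zeta(i)$, and the new rows cancel it with multipliers in $[-\frac12,\frac12]$. For an unsolvable instance, Lemma 3.2(b) applies with $J$ consisting of the anchors and the new rows. For a solvable one, Lemma 3.2(d) applies to the same loop.

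Finally, divide all rows by $2\Lambda$. This only rescales time along trajectories, and it affects neither domination nor batch-exactness. ∎

## 5. Conclusions and Future Directions

For full recovery, one finite condition governs both batch $\ell_1$ decoding and the two-timescale algorithm, and asynchrony affects only constants. For partial recovery, a batch-exact coordinate can be permanently biased online, asynchrony can halve the exponent of the rate, and no computable condition identifies the recovered coordinates.

Three questions remain open. Can a recovered coordinate converge more slowly than $n^{-1/4}$? What is the smallest dimension in which the problem is undecidable? Does undecidability persist for the $0/1$ path-link matrices of network tomography?
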